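\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}
\theoremstyle{definition}
\newtheorem{defn}{\sc Definition}
\newtheorem{examp}{\sc Example}
\newtheorem{remk}{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Recognizing Completely Hidden $Z$-Matrices Is coNP-Hard,
Even with One Positive Off-Diagonal Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A matrix is completely hidden $Z$ if all its principal submatrices
are hidden $Z$. Jana, Dutta and Das obtained sufficient conditions for this
property by taking Schur complements in a single witness of the hidden $Z$
property. We show that their conditions cannot be improved to an efficiently
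verifiable characterization unless NP $=$ coNP. Recognition is coNP-hard even
for hidden $Z$-matrices that have exactly one positive off-diagonal entry and
are supplied with a witness. Under the strong exponential time hypothesis, no
deterministic test for order $n$ runs in time $2^{(1-\epsilon)n}$ times a
polynomial, and the base $2$ is attained on the class we use. We add three
unconditional constructions. A completely hidden $Z$-matrix of odd order $n$
can need $2^{(n-1)/2}$ witnesses before their Schur complements account for
all its principal submatrices. For every $n\ge3$, some hidden $Z$-matrix of
order $n$ has no hidden $Z$ principal submatrix of order $2,\dots,n-1$.
Finally, once a fixed set of auxiliary indices is adjoined, the hidden $Z$
principal submatrices of a hidden $Z$-matrix can follow any prescribed family
of index sets.

\medskip
\noindent{\bf Keywords:} Hidden $Z$-matrix, completely hidden $Z$-matrix,
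linear complementarity problem, Schur complement, computational complexity.

\medskip
\noindent{\bf AMS subject classifications:} 90C33, 15B99, 68Q17.
\end{abstract}

\section{Introduction}
For $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem
LCP$(q,A)$ asks for a vector $z\in R^n$ with
\begin{equation}\label{feas}
z\ge0,\qquad q+Az\ge0,
\end{equation}
\begin{equation}
z^T(q+Az)=0.
\end{equation}
It is feasible if (\ref{feas}) has a solution. Mangasarian \cite{mangasarian}
reduced the problem to one linear program whenever there are $Z$-matrices
$X,Y$ and vectors $r,s\ge0$ with
\begin{equation}\label{hidden}
AX=Y,\qquad r^TX+s^TY>0.
\end{equation}
Such an $A$ is a \emph{hidden $Z$-matrix} \cite{pang}, and we call $X$ a
\emph{witness} of $A$. Deleting complementary pairs from the problem replaces
$A$ by a principal submatrix. If every principal submatrix is hidden $Z$, then
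$A$ is \emph{completely hidden $Z$}.

Every $Z$-matrix is completely hidden $Z$. So is every hidden $Z$-matrix with
positive principal minors, and these matrices can be recognized by linear
programming \cite{pang,pang2}. Related work on semimonotone matrices and on
principal pivot transforms is in \cite{chu,dubey}. Jana, Dutta and Das
\cite[Theorems 3.8 and 3.9]{jdd} gave conditions under which principal
submatrices inherit the hidden $Z$ property. In particular, $A$ is completely
hidden $Z$ if $X$ and $Y$ are strictly semimonotone, which for $Z$-matrices
means that they are $K$-matrices. Their proof uses the Schur complements of
$X$ as witnesses of the submatrices, and it needs only the hypothesis on $X$.

We ask how far such results can be extended. As far as we know, no lower bound
for recognizing completely hidden $Z$-matrices has been published. The
coNP-completeness of the $P$-matrix problem \cite{coxson} does not supply one,
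because the $P$ property of a hidden $Z$-matrix is decided by a linear program
(Theorem \ref{PS}). Our bounds use the fact that the hidden $Z$ property can
be lost when an index is added and regained when a further index is added. One
positive off-diagonal entry is enough to make the property fail exactly when a
weighted count of the chosen indices equals a given number. The idea of
encoding a subset sum in the minors of a matrix goes back to Chandrasekaran,
Kabadi and Murty \cite{ckm}.

Section 2 fixes notation and states the known results that we use. Section 3
begins with a criterion for a class of matrices with one positive off-diagonal
entry (Theorem \ref{criterion}). On this class, recognizing completely hidden
$Z$-matrices is coNP-complete (Theorem \ref{conp}), and enumeration has the
best exponential base under the strong exponential time hypothesis (Theorem
\ref{seth}). The three unconditional constructions follow in Theorems
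\ref{many}, \ref{none} and \ref{universal}. Section 4 concludes.

\section{Preliminaries}
Inequalities between vectors or matrices are entrywise. We write $e$ for the
vector of ones, $e_j$ for the $j$th unit vector, and $J=ee^T$. The submatrix
of $A$ with rows $\alpha$ and columns $\beta$ is $A_{\alpha\beta}$, and
$A[\beta]=A_{\beta\beta}$. If $\beta,\gamma$ partition the indices and
$A[\gamma]$ is nonsingular, the Schur complement is
\[
A/A[\gamma]=A[\beta]-A_{\beta\gamma}A[\gamma]^{-1}A_{\gamma\beta}.
\]
For empty $\gamma$ this is $A$. If $A$ is also nonsingular, then
\begin{equation}\label{schurinv}
(A/A[\gamma])^{-1}=(A^{-1})[\beta].
\end{equation}

A square matrix $A$ is
\begin{itemize}
\item[$-$] a $Z$-matrix if it has no positive off-diagonal entry;
\item[$-$] a $P$-matrix if every principal minor is positive;
\item[$-$] a $K$-matrix if it is both a $Z$-matrix and a $P$-matrix;
\item[$-$] an $S$-matrix if $Ax>0$ for some $x>0$, or equivalently for some
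$x\ge0$;
\item[$-$] a $Q_0$-matrix if LCP$(q,A)$ is solvable whenever it is feasible.
\end{itemize}

We use the following known results.

\begin{theorem}[\cite{fiedler}]\label{Kinv}
The inverse of a $K$-matrix is nonnegative.
\end{theorem}

\begin{theorem}[\cite{cps}; see also {\cite[Lemma 3.11]{klaus}}]\label{W}
Let $X$ be a witness of $A$ and let $Y=AX$. Then $X$ is nonsingular, and there
is a $K$-matrix $W$ whose $i$th row is, for each $i$, the $i$th row of $X$ or
of $Y$.
\end{theorem}

\begin{theorem}[\cite{mangasarian}]\label{Q0}
Every hidden $Z$-matrix is a $Q_0$-matrix.
\end{theorem}

\begin{theorem}[\cite{pang}]\label{PS}
Among hidden $Z$-matrices, the $S$-matrices are exactly the $P$-matrices.
\end{theorem}

A $k$-CNF formula is a conjunction of clauses with at most $k$ literals each.
We always assume that no clause mentions a variable twice. The \emph{strong
exponential time hypothesis} (SETH) \cite{ip} says that for every $\delta>0$
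there is a $k$ such that satisfiability of $k$-CNF formulas in $m$ variables
cannot be decided deterministically in time $O(2^{(1-\delta)m})$.

\begin{theorem}[Sparsification lemma \cite{ipz}]\label{sparse}
For every $k$ and $\eta>0$ there is a constant $C$ with the following
property. A $k$-CNF formula in $m$ variables can be rewritten, in time
$2^{\eta m}m^{O(1)}$, as a disjunction of at most $2^{\eta m}$ $k$-CNF
formulas in the same variables, each with at most $Cm$ clauses.
\end{theorem}

It is convenient to read (\ref{hidden}) one column at a time, as in the proof
of \cite[Theorem 3.12]{klaus}. A vector $d$ is a \emph{$j$-direction} of $A$
if
\[
d_i\ge0\quad\text{and}\quad (Ad)_i\ge0\qquad\text{for all }i\ne j.
\]
A vector $p$ is \emph{admissible} for $A$ if $p\ge A^Ts$ for some $s\ge0$.

\begin{lemma}\label{columns}
A matrix $X$ is a witness of $A$ if and only if there is an admissible $p$
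such that, for every $j$, the vector $d^j=-Xe_j$ is a $j$-direction with
$p^Td^j<0$.
\end{lemma}
\begin{proof}
The direction conditions say that $X$ and $AX$ are $Z$-matrices. The
admissible vectors are the vectors $p=r+A^Ts$ with $r,s\ge0$, and
$p^TX=r^TX+s^TAX$.
\end{proof}

\section{Main results}
We begin with a class in which the hidden $Z$ property is decided by two
signs.

\begin{defn}
A matrix $A$ belongs to the class $\cB$ if its indices can be split into two
indices $a,b$ and a possibly empty set $\mu$ so that
\begin{enumerate}[(i)]
\item every off-diagonal entry other than $A_{ab}$ is nonpositive;
\item $G=A[\mu]$ is a $K$-matrix;
\item the $2\times2$ matrix $A/G=(\sigma_{ij})_{i,j\in\{a,b\}}$ has
$\sigma_{ab}>0$.
\end{enumerate}
\end{defn}

By Theorem \ref{Kinv} we have $\sigma_{ij}\le A_{ij}$. Hence
$\sigma_{ba}\le0$, and $A_{ab}$ is the unique positive off-diagonal entry.
Membership of a rational matrix in $\cB$ can be tested in polynomial time.

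The class is closed under deleting indices of $\mu$. Indeed, if
$\beta,\gamma$ partition $\mu$, then
$G[\beta]\,(G^{-1})[\beta]=I-G_{\beta\gamma}(G^{-1})_{\gamma\beta}\ge I$.
Thus $0\le G[\beta]^{-1}\le(G^{-1})[\beta]$, and the deletion cannot decrease
$\sigma_{ab}$.

\begin{theorem}\label{criterion}
A matrix $A\in\cB$ is hidden $Z$ if and only if $\sigma_{aa}>0$ or
$\sigma_{bb}<0$. In either case $A$ has a witness that differs from $I$ only
in column $b$. For rational $A$, this witness and vectors $r,s$ satisfying
{\rm(\ref{hidden})} can be computed in polynomial time.
\end{theorem}
\begin{proof}
For $j\in\{a,b\}$ define vectors $h^j,s^j$ that agree with $e_j$ on $\{a,b\}$
and have
\[
h^j_\mu=-G^{-1}A_{\mu j},\qquad (s^j_\mu)^T=-A_{j\mu}G^{-1}.
\]
These vectors are nonnegative, and
\begin{equation}\label{hs}
Ah^j=\sigma_{aj}e_a+\sigma_{bj}e_b,\qquad
A^Ts^j=\sigma_{ja}e_a+\sigma_{jb}e_b.
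\end{equation}
For every $j\ne b$ the vector $-e_j$ is a $j$-direction, by (i). For
sufficiency it is therefore enough, by Lemma \ref{columns}, to find a
$b$-direction $d$ and an admissible $p$ with $p^Td<0$ and $p_j>0$ for all
$j\ne b$.

Suppose $\sigma_{aa}>0$. Put $d=-e_b+(A_{ab}/\sigma_{aa})h^a$. Then
$(Ad)_\mu=-A_{\mu b}\ge0$ and $(Ad)_a=0$, so $d$ is a $b$-direction. Take
$p_j=1$ for $j\ne b$ and $p_b=1+\sum_{j\ne b}d_j$. This vector is admissible
with $s=0$, and $p^Td=-1$.

Suppose $\sigma_{bb}<0$. By (\ref{hs}) and (iii), $d=h^b$ is a $b$-direction.
Put $\theta=-\sigma_{bb}/e^Th^b>0$, and take $p_b=\sigma_{bb}$ and
$p_j=\theta$ for $j\ne b$. Since $\sigma_{ba}\le0$, we have $p\ge A^Ts^b$.
Also $p^Td=\sigma_{bb}+\theta(e^Th^b-1)=-\theta<0$. In both cases all the data
are computable in polynomial time.

Finally, suppose that $\sigma_{aa}\le0\le\sigma_{bb}$ and that $A$ has a
witness $X$. Put $y=X^{-1}h^b$. Then $Xy=h^b\ge0$ and $AXy=Ah^b\ge0$. The
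matrix $W$ of Theorem \ref{W} therefore satisfies $Wy\ge0$, and so $y\ge0$.
Since $X$ is a $Z$-matrix,
\[
1=(Xy)_b\le X_{bb}y_b,
\]
which gives $X_{bb}>0$. Hence the $b$-direction $d=-Xe_b$ has $d_b<0$ and
$d_a\ge0$. Using $s^a\ge0$ and $s^a_b=0$, we obtain
\[
0\le(s^a)^TAd=\sigma_{aa}d_a+\sigma_{ab}d_b<0,
\]
a contradiction.
\end{proof}

Next we turn the two signs into an equation. A \emph{network} on
$\mu=\{1,\dots,m\}$ consists of nonnegative integer vectors $u,v\in R^m$ and a
nonnegative, strictly upper triangular integer matrix $N$. We regard $u_i$,
$N_{ij}$ and $v_j$ as the weights of arcs from a source to $i$, from $i$ to
$j$, and from $j$ to a sink. The weight of a path is the product of its arc
weights. For $\beta\subseteq\mu$ put
\[
f(\beta)=u_\beta^T(I-N[\beta])^{-1}v_\beta
        =\sum_{t\ge0}u_\beta^TN[\beta]^tv_\beta,\qquad F=f(\mu),
\]
with $f(\emptyset)=0$. Thus $f(\beta)$ is the total weight of the source--sink
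paths whose inner vertices lie in $\beta$.

\begin{theorem}\label{encode}
Given a network and an integer $T\ge0$, let
\[
A_T=\left[\begin{array}{ccc}
I-N&-v&-2v\\
-u^T&T&2F+1\\
-u^T&0&2T+1
\end{array}\right],
\]
with last two indices $a,b$. Then $A_T\in\cB$. The principal submatrices of
$A_T$ that are not hidden $Z$ are exactly the matrices
$A_T[\beta\cup\{a,b\}]$ with $\beta\subseteq\mu$ and $f(\beta)=T$. In
particular, $A_T$ is hidden $Z$ if $T\ne F$.
\end{theorem}
\begin{proof}
The matrix $I-N$ is a triangular $K$-matrix. The Schur complement of
$I-N[\beta]$ in $A_T[\beta\cup\{a,b\}]$ is
\[
\left[\begin{array}{cc}
T-f(\beta)&2F+1-2f(\beta)\\
-f(\beta)&2T+1-2f(\beta)
\end{array}\right].
\]
Since $f(\beta)\le F$, each of these submatrices lies in $\cB$. By Theorem
\ref{criterion} it fails to be hidden $Z$ exactly when
$T\le f(\beta)\le T+\frac12$. As $f(\beta)$ is an integer, this means
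$f(\beta)=T$. Every other principal submatrix omits $a$ or $b$, so it is a
$Z$-matrix and has the witness $I$.
\end{proof}

It follows that none of the $2^n-n-1$ nontrivial conditions in the definition
of a completely hidden $Z$-matrix is implied by the others. For the $P$
property, matrices with a single offending principal minor are studied in
\cite{wei}.

\begin{corol}\label{single}
For every $\delta\subseteq\{1,\dots,n\}$ with $|\delta|\ge2$ there is a matrix
$A\in\cB$ of order $n$ such that $A[\delta]$ is its only principal submatrix
that is not hidden $Z$.
\end{corol}
\begin{proof}
Relabel the indices so that $\delta$ contains the last two, $a$ and $b$. Take
$N=0$, $u_i=2^{i-1}$ and $v=e$. Then $f$ is injective. Apply Theorem
\ref{encode} with $T=f(\delta\setminus\{a,b\})$.
\end{proof}

\begin{examp}
For $n=4$ and $\delta=\{1,3,4\}$ the construction gives
\[
A=\left[\begin{array}{rrrr}
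1&0&-1&-2\\0&1&-1&-2\\-1&-2&1&7\\-1&-2&0&3
\end{array}\right],\qquad
X=\left[\begin{array}{rrrr}
1&0&0&-2\\0&1&0&-2\\0&0&1&0\\0&0&0&-1
\end{array}\right].
\]
The matrix $Y=AX$ is $A$ with its last column replaced by $(0,0,-1,3)^T$. For
$r=(1,1,7,0)^T$ and $s=(2,4,0,2)^T$ we have $r^TX+s^TY=(1,1,1,2)$, so $A$ is
hidden $Z$. The submatrix $A[\delta]$ maps $(10,1,4)^T$ to $(1,19,2)^T$, and
its leading minor of order two is zero. Theorem \ref{PS} confirms that it is
not hidden $Z$.
\end{examp}

We can now prove the first lower bound.

\begin{theorem}\label{conp}
Deciding whether a rational matrix in $\cB$ is completely hidden $Z$ is
coNP-complete. It remains so for integer hidden $Z$-matrices in $\cB$ of order
$n$ that have entries of absolute value $O(n^4)$ and are supplied with a
witness differing from $I$ in one column.
\end{theorem}
\begin{proof}
A failing index set must contain $a$ and $b$, and it can be checked in
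polynomial time by Theorem \ref{criterion}. So the problem is in coNP.

It is NP-complete to decide whether a graph of maximum degree at most three
has an independent set of size $k$ \cite{gjs}. Let the graph have $m$
vertices. We may assume that it has an edge and that $1\le k\le m$. Colour the
graph greedily with four colours, and number the vertices in nondecreasing
order of colour. Put $u=v=e$. For $i<j$ put $N_{ij}=k$ if $ij$ is an edge, and
$N_{ij}=0$ otherwise.

Colours increase strictly along every path of nonzero weight, so
\[
F\le m(1+3k+9k^2+27k^3)\le40m^4.
\]
If $\beta$ is independent, then $f(\beta)=|\beta|$. Otherwise
$f(\beta)\ge k+2$, and in particular $F>k$. By Theorems \ref{criterion} and
\ref{encode}, the matrix $A_k$ is hidden $Z$ with a witness of the stated
form. It is completely hidden $Z$ if and only if the graph has no independent
set of size $k$.
\end{proof}

\begin{remk}
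Consider any sufficient condition for being completely hidden $Z$ that is
certified by auxiliary data of polynomial size, checkable in polynomial time.
Unless NP $=$ coNP, Theorem \ref{conp} shows that it is not necessary, even
within $\cB$. The existence of a witness that is a $K$-matrix is such a
condition. After scaling the columns of $X$, it is the linear system
``$X$ and $AX$ are $Z$-matrices and $Xe\ge e$''.
\end{remk}

\begin{remk}
The NP-completeness assertion in \cite[Corollary 2]{jdd} concerns a different
question, namely LCP$(q,A)$ itself, and we do not use it. By Theorem \ref{Q0},
solvability of that problem for a hidden $Z$-matrix is equivalent to the
linear system (\ref{feas}).
\end{remk}

Theorem \ref{criterion} decides whether a matrix in $\cB$ is completely hidden
$Z$ by computing $2^{n-2}$ Schur complements. To show that the base $2$ is
optimal under SETH, we need a reduction that spends one index on each variable
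and none on the clauses. The next lemma provides it. We use the standard
device of storing several small counts as the digits of one integer. A truth
assignment is identified with its set $\beta$ of true variables.

\begin{lemma}\label{digits}
Fix positive integers $k$ and $\Delta$. Let $\varphi$ be a $k$-CNF formula in
$m\ge2$ variables, each occurring in at most $\Delta$ clauses. After
renumbering the variables, one can compute in polynomial time a network on
$\{1,\dots,m\}$ and a set $\cT\subseteq\{0,\dots,F\}$ such that
\[
\beta\text{ satisfies }\varphi\iff f(\beta)\in\cT.
\]
Moreover, $F$ and all arc weights are at most $m^c$, where $c$ depends only on
$k$ and $\Delta$.
\end{lemma}
\begin{proof}
The number of clauses falsified by $x\in\{0,1\}^m$ is
\[
H(x)=\sum_{C}\ \prod_{x_i\in C}(1-x_i)\prod_{\neg x_i\in C}x_i.
\]
Expand the products without collecting like monomials. This writes $H$ as a
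constant $H_0$ plus a list of \emph{terms} $\pm\prod_{i\in\tau}x_i$ with
$1\le|\tau|\le k$. Each variable lies in at most $D=2^k\Delta$ terms.

A variable shares a clause with fewer than $L=k\Delta$ other variables. Assign
levels $1,\dots,L$ greedily so that variables in a common clause have
different levels. Renumber the variables in nondecreasing order of level.

A term shares a variable with fewer than $kD$ other terms. Colour the terms
greedily with $kD$ colours so that terms of one colour have disjoint supports.
Then split each colour class by degree and by sign. We obtain $M\le2k^2D$
colours $g=0,\dots,M-1$. The terms of colour $g$ have a common degree $d_g$
and a common sign $\epsilon_g$.

For each term, with support $i_1<\dots<i_d$, create new arcs
\[
\text{source}\to i_1\to\dots\to i_d\to\text{sink}
\]
and give them the colour of the term. Parallel arcs are kept distinct for now.
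Levels increase strictly along the inner vertices of a path, so a source--sink
path has at most $L+1$ arcs. The source has out-degree at most $mD$, and each
inner vertex has out-degree at most $D$. Hence the number of source--sink
paths is less than $\rho=mD^{L+1}+1$.

Give each arc of colour $g$ the weight $\rho^{(L+2)^g}$. Merging parallel arcs
by adding their weights gives a network, and it does not change the total path
weight $f(\beta)$. Before merging, a path with $n_g$ arcs of colour $g$ has
weight $\rho^E$, where
\[
E=\sum_g n_g(L+2)^g.
\]
Since $n_g\le L+1$, the exponent $E$ determines every $n_g$, and $E<(L+2)^M$.
There are fewer than $\rho$ paths, so no carries occur when their weights are
added in base $\rho$. It follows that $F<\rho^{(L+2)^M}\le m^c$ for a suitable
$c$. Every arc lies on a source--sink path, so every merged arc weight is at
most $F$.

For an integer $T\ge0$, let $t_g(T)$ be its base-$\rho$ digit in position
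$(d_g+1)(L+2)^g$. Then $t_g(f(\beta))$ counts the paths with inner vertices in
$\beta$ that consist of $d_g+1$ arcs, all of colour $g$. Terms of colour $g$
have disjoint supports. So these paths are exactly the ones created for the
terms of colour $g$ whose support lies in $\beta$. The value of $H$ at the
assignment $\beta$ is therefore
\[
H_0+\sum_g\epsilon_g\,t_g(f(\beta)).
\]
Let $\cT$ consist of those $T\in\{0,\dots,F\}$ with
$H_0+\sum_g\epsilon_gt_g(T)=0$. It can be listed in polynomial time because
$F\le m^c$.
\end{proof}

\begin{theorem}\label{seth}
Assume SETH. For every $\epsilon\in(0,1)$ there is a constant $c$ such that no
deterministic algorithm solves the following problem in time
$O(2^{(1-\epsilon)n})$. The input is an integer hidden $Z$-matrix $A\in\cB$ of
order $n$, with entries of absolute value at most $n^c$, together with the
witness of Theorem \ref{criterion}. The question is whether $A$ is completely
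hidden $Z$.
\end{theorem}
\begin{proof}
Suppose that for some $\epsilon$ such an algorithm exists for every $c$. Fix
$k$, and let a $k$-CNF formula in $m$ variables be given. Apply Theorem
\ref{sparse} with $\eta=\epsilon/4$.

In each resulting formula, at most $\eta m$ variables occur in more than
$\Delta=\lceil kC/\eta\rceil$ clauses. Substitute all possible values for
these variables, and retain them as variables that occur in no clause. Discard
any formula that now has an empty clause. We are left with at most
$2^{\epsilon m/2}$ formulas to which Lemma \ref{digits} applies. The original
formula is satisfiable if and only if one of them is.

For each of these formulas construct the network and the set $\cT$. If
$F\in\cT$, the formula is satisfiable. Otherwise Theorem \ref{encode} shows
that every $A_T$ with $T\in\cT$ is hidden $Z$, and that the formula is
satisfiable exactly when some such $A_T$ is not completely hidden $Z$. There
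are polynomially many of these matrices. They have order $m+2$ and
polynomially bounded entries, with exponents depending only on $k$ and
$\epsilon$.

The supposed algorithm therefore decides satisfiability in time
\[
2^{\epsilon m/2}\,2^{(1-\epsilon)m}\,m^{O(1)}=O(2^{(1-\epsilon/3)m}).
\]
Since $k$ was arbitrary, this contradicts SETH.
\end{proof}

The remaining results use no complexity assumption. The first concerns the
method of \cite{jdd}, in which one witness serves all principal submatrices
through its Schur complements. We allow several witnesses, and we allow them
to belong to different principal submatrices.

\begin{defn}
Let $\beta\subseteq\delta$. A witness $X$ of $A[\delta]$ \emph{reaches}
$\beta$ if $X[\delta\setminus\beta]$ is nonsingular and
$X/X[\delta\setminus\beta]$ is a witness of $A[\beta]$.
\end{defn}

\begin{theorem}\label{many}
For every $m\ge1$ there is a triangular, completely hidden $Z$-matrix $A$ of
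order $2m+1$, with entries in $\{0,1,-1\}$, that has the following property.
Any collection of witnesses of principal submatrices of $A$ that together
reach every nonempty index set has at least $2^m$ members.
\end{theorem}
\begin{proof}
Order the indices as $0,1,1',\dots,m,m'$ and define $A$ by
\[
(Az)_0=\sum_{i=1}^m(z_i+z_{i'}),\qquad
(Az)_i=-z_i-z_{i'},\qquad (Az)_{i'}=-z_{i'}\quad(1\le i\le m).
\]

We first show that every $A[\beta]$ is hidden $Z$. Call $i'\in\beta$
\emph{paired} if $i\in\beta$. Let $\lambda$ consist of the indices in $\beta$
other than $0$ and the paired ones. Let $s$ equal $2$ on $\lambda$ and $0$
elsewhere. The following table gives a $j$-direction $d^j$ of $A[\beta]$ for
each $j\in\beta$, and a vector $p\ge A[\beta]^Ts$.
\[
\begin{array}{l|c|c|c|c}
j&d^j&(A[\beta]^Ts)_j&p_j&p^Td^j\\ \hline
0&-e_0&0&1&-1\\
j\in\lambda&e_j&-2&-2&-2\\
i'\text{ paired}&e_i-e_{i'}&-2&-1&-1
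\end{array}
\]
By Lemma \ref{columns}, $A$ is completely hidden $Z$.

For $\alpha\subseteq\{1,\dots,m\}$ put
$\beta_\alpha=\alpha\cup\{0,1',\dots,m'\}$. Let $X$ be any witness of
$A[\beta_\alpha]$, and let $d$ be a $j$-direction of this matrix. If
$j\ne i'$, then $d_{i'}\ge0$ and $-d_{i'}\ge0$, so $d_{i'}=0$. If
$i\in\alpha$ and $j\notin\{i,i'\}$, then row $i$ gives $d_i=0$ in the same
way. Hence $X$ is upper triangular. It is nonsingular by Theorem \ref{W}, so
its diagonal entries are nonzero and $(X^{-1})_{i'i'}=1/X_{i'i'}$.

Now take the $i'$-direction $d=-Xe_{i'}$, which is supported in $\{0,i,i'\}$.
If $i\notin\alpha$, row $0$ gives $d_{i'}\ge0$. If $i\in\alpha$, row $i$ gives
$d_{i'}\le-d_i\le0$. Consequently
\begin{equation}\label{signs}
\alpha=\{i:(X^{-1})_{i'i'}>0\}.
\end{equation}

Suppose that a witness $\tilde X$ reaches $\beta_\alpha$. Applying
(\ref{signs}) to its Schur complement and using (\ref{schurinv}), we get
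$\alpha=\{i:(\tilde X^{-1})_{i'i'}>0\}$. Thus $\tilde X$ reaches at most one
of the $2^m$ sets $\beta_\alpha$.
\end{proof}

As noted in the introduction, the hypothesis on $Y$ in
\cite[Theorem 3.9]{jdd} can be dropped. If the hypothesis on $X$ is dropped
instead, inheritance can fail for every proper principal submatrix of order at
least two, even when $Y=I$. This is the worst possible failure, since a matrix
of order one is a $Z$-matrix.

\begin{theorem}\label{none}
Let $n\ge3$, and let $\Pi$ be the permutation matrix with $\Pi e_j=e_{j+1}$,
where indices are taken modulo $n$. Then $A=J-I-n\Pi$ satisfies
{\rm(\ref{hidden})} with $Y=I$, and no principal submatrix of $A$ of order
$2,\dots,n-1$ is hidden $Z$.
\end{theorem}
\begin{proof}
Put $M=I+n\Pi$, so that $A=J-M$. From $\Pi^n=I$, $MJ=JM=(n+1)J$ and $J^2=nJ$
we obtain
\[
M^{-1}=\sum_{t=0}^{n-1}\frac{(-n)^t}{1-(-n)^n}\,\Pi^t,\qquad
A^{-1}=-M^{-1}-\frac{1}{n+1}J.
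\]
The coefficient of $\Pi^{n-1}$ is positive. Every other coefficient has
absolute value at most $n^{n-2}/(n^n-1)<1/(n+1)$. Hence $A^{-1}<0$, and
(\ref{hidden}) holds with $X=A^{-1}$, $Y=I$, $r=0$ and $s=e$.

Let $2\le|\beta|\le n-1$, and choose $j\in\beta$ with $j+1\notin\beta$. The
diagonal of $A[\beta]$ is zero, and every off-diagonal entry in its column $j$
equals $1$. Suppose that row $j$ of $A[\beta]$ has a positive entry, in column
$l$. Then $A[\beta](e_j+\theta e_l)>0$ for small $\theta>0$. So $A[\beta]$ is
an $S$-matrix but not a $P$-matrix, and by Theorem \ref{PS} it is not hidden
$Z$.

If row $j$ has no positive entry, then $\beta=\{j-1,j\}$ and
\[
A[\beta]=\left[\begin{array}{cc}0&1\\1-n&0\end{array}\right].
\]
This matrix is in $\cB$ with $\mu$ empty, and by Theorem \ref{criterion} it is
not hidden $Z$.
\end{proof}

Our last result shows that, with auxiliary indices, any pattern of inheritance
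can be prescribed. Here the failing submatrices also have feasible
complementarity problems with no solution.

\begin{theorem}\label{universal}
Let $\mathcal F$ be any family of subsets of $\{1,\dots,m\}$. Write it as the
set of satisfying assignments of a CNF formula with $\ell$ clauses, which is
always possible with $\ell\le2^m$. There are an integer hidden $Z$-matrix $A$
of order $2m+\ell+2$ and an index set $\gamma$ disjoint from $\{1,\dots,m\}$
such that, for every $\beta\subseteq\{1,\dots,m\}$,
\begin{enumerate}[(i)]
\item if $\beta\in\mathcal F$, then $A[\beta\cup\gamma]$ is hidden $Z$;
\item if $\beta\notin\mathcal F$, then $A[\beta\cup\gamma]$ is not a
$Q_0$-matrix, and hence is not hidden $Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\gamma$ consist of $0,1',\dots,m'$ and one index for each clause $C$. Put
$L=m+1$, and define a matrix $B$ on $\{1,\dots,m\}\cup\gamma$ by
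\begin{align*}
(Bz)_0&=0,\\
(Bz)_i&=-z_0-z_i-Lz_{i'},\\
(Bz)_{i'}&=-z_0-z_{i'},\\
(Bz)_C&=Lz_0+\sum_{x_i\in C}Lz_i+\sum_{\neg x_i\in C}(z_i+Lz_{i'}).
\end{align*}
Add a last index $*$ and set
\[
A=\left[\begin{array}{cc}B&Le\\-e^T&-1\end{array}\right].
\]
No entry of $B$ exceeds $L$. Hence $e_*-e_j$ is a $j$-direction of $A$ for
$j\ne*$, and $e_*$ is a $*$-direction. The vector $p=-e_*$ satisfies
$p\ge A^Te_*$ and has inner product $-1$ with each of these directions. So $A$
is hidden $Z$.

Fix $\beta$ and write $M=A[\beta\cup\gamma]=B[\beta\cup\gamma]$.

(i) Suppose that $\beta$ satisfies the formula. Put
$\lambda=\beta\cup\{i':i\notin\beta\}$ and $s=\sum_{j\in\lambda}e_j$, and
consider the following vectors.
\[
\begin{array}{l|c|c|c|c}
j&d^j&(M^Ts)_j&p_j&p^Td^j\\ \hline
j\in\lambda&e_j&-1&-1&-1\\
i'\text{ with }i\in\beta&Le_i-e_{i'}&-L&1-L&-1\\
C&-e_C&0&1&-1\\
0&s-e_0&-m&1&-m-1
\end{array}
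\]
We check that each $d^j$ is a $j$-direction of $M$. The columns indexed by
$\lambda$ are nonnegative off the diagonal, and the clause columns are zero.
Outside row $i'$, the vector $M(Le_i-e_{i'})$ equals $L^2$ in the rows of
clauses containing the literal $x_i$ and is zero elsewhere. The vector
$M(s-e_0)$ is zero on $\lambda$ and equals $1$ at each $i'$ with $i\in\beta$.
It is nonnegative in every clause row, because a true literal contributes $L$.
By Lemma \ref{columns}, $M$ is hidden $Z$.

(ii) Suppose that $\beta$ falsifies a clause $C$. Put $q=e_0-Me_0$. Then
$z=e_0$ is feasible for LCP$(q,M)$. Suppose that $z$ is a solution, and let
$w=q+Mz$. Since $w_0=1$, we have $z_0=0$. For $i\in\beta$ the inequality
$w_i\ge0$ now reads $z_i+Lz_{i'}\le1$.

If $x_i\in C$, then $i\notin\beta$, so column $i$ is absent from $M$. If
$\neg x_i\in C$, then $i\in\beta$. Therefore
\[
w_C=-L+\sum_{\neg x_i\in C}(z_i+Lz_{i'})\le-L+m<0,
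\]
a contradiction. Thus $M$ is not a $Q_0$-matrix, and by Theorem \ref{Q0} it is
not hidden $Z$.
\end{proof}

\section{Conclusion}
A matrix with no positive off-diagonal entry is completely hidden $Z$, and so
is a matrix with a witness that is a $K$-matrix. One positive off-diagonal
entry already makes recognition coNP-hard, even when a witness differing from
$I$ in one column is given. On the class $\cB$ the problem is coNP-complete,
and under SETH enumeration has the optimal exponential base. Without any
complexity assumption, the Schur complement method can need $2^{(n-1)/2}$
witnesses in odd order $n$, while $2^n-1$ suffice for every completely hidden
$Z$-matrix. We have not determined the exact exponential rate between these
two bounds.

\end{document}
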